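# Delocalization by conditioning: a transition in the conditioned spectral density of the Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Anderson model with independent Gaussian potential on the $d$-dimensional torus, conditioned to have no eigenvalue below a wall at $x$. Let $\mathcal N(t)$ be the limiting number of eigenvalues per site within distance $t$ of the wall. For every disorder strength we prove that, as $t\to0$: (i) if the wall is low enough, the ground state is exponentially localized and $\mathcal N(t)\sim pt$, where $p$ is the pressure on the wall; (ii) if $d\ge3$ and the wall is high enough, the ground state spreads over the whole sample and $\mathcal N(t)\asymp t^{d/2}$, as for a clean lattice; (iii) if $d\le2$, then $\mathcal N(t)\asymp t$ for every $x$. Thus, in $d\geq 3$, conditioning alone drives a delocalization transition at the spectral edge, even when typical samples are completely localized. We also show that the density stays bounded whatever fraction of eigenvalues is prescribed below $x$. The proofs rest on convexity and use neither replicas nor supersymmetry.

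---

The stability of a large disordered system is decided by the lowest eigenvalue of a random matrix. For an elastic medium in a random environment, this matrix is a lattice Laplacian plus a random diagonal, that is, an Anderson Hamiltonian [1]. With Gaussian disorder it is positive only with exponentially small probability. Stable samples are therefore rare, and they need not resemble typical ones.

For rotationally invariant ensembles, such samples are described by a Coulomb gas. A wall that pushes the spectrum to one side produces an inverse square root divergence of the density [2]. A similar divergence appears when an atypical fraction of the eigenvalues is kept on each side [3].

Pérez Castillo and Metz [4] took up the *conditioned spectral density* (CSD) of non-invariant ensembles. Their replica calculation for Erdős–Rényi and sparse Wishart matrices showed no accumulation at the wall (see also [5]). They attributed this to localized states, whose levels barely repel, and they saw indications of new transitions far from the typical regime. Their work raises two questions. What exactly does localization imply for the density at the wall? And does localization itself survive the conditioning?

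In this Letter we answer both questions for the Gaussian Anderson model with a hard wall, when the wall is sufficiently low or sufficiently high. In the localized regime the eigenvalues press on the wall like a classical gas. In three or more dimensions, a high wall destroys the localization of the ground state and opens a pseudogap. The CSD then vanishes at the very point where that of an invariant ensemble diverges.

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, where $L\ge4$ is a power of two, and let $N=L^d$. We consider
$$
M=-\Delta+V,\qquad M_{ii}=2d+V_i,\qquad M_{ij}=-1\ \text{ for neighbors } i\sim j,
$$
with all other entries zero. The $V_i$ are independent centered Gaussians of variance $\sigma^2>0$. The eigenvalues are $\lambda_1\le\dots\le\lambda_N$, and $\psi$ is the positive normalized ground state.

For $0\le k\le1$, let $\rho^{(L)}_x(\cdot|k)$ be the mean empirical eigenvalue distribution, given that exactly $\lfloor kN\rfloor$ eigenvalues lie below $x$. The hard wall is the case $k=0$. We put $Z_L(x)=\mathbb P(\lambda_1>x)$, and write $\mathbb P_x$ and $\langle\cdot\rangle$ for probability and expectation given $\lambda_1>x$. The symbol $\asymp$ means equality up to positive constant factors.

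**Theorem 1 (general properties).** *Let $d\ge1$, $\sigma>0$ and $x\in\mathbb R$.*

*(a) For all $L$ and $k$, the measure $\rho^{(L)}_x(\cdot|k)$ has a density bounded by $C_d(1+|x|+\sigma)/\sigma^2$.*

*(b) As $L\to\infty$, $\rho^{(L)}_x(\cdot|0)$ converges weakly to a limit $\rho_x$. The limit points of $\rho_x^{(L)}(\cdot|k)$ tend to $\rho_x$ as $k\to0$. The rate $f(x)=-\lim N^{-1}\ln Z_L(x)$ exists and is differentiable, and the pressure $p=f'(x)$ is positive.*

*(c) The function $\mathcal N(t)=\rho_x([x,x+t])$ satisfies $\mathcal N(t)\ge c\,t^{\max(1,d/2)}$ for small $t$, with $c=c(d,\sigma,x)>0$. In particular, $\mathcal N(t)\asymp t$ as $t\to 0$ if $d\le2$.*

Part (a) is the lattice counterpart of the absence of accumulation found in [4]. Part (c) shows that the wall never produces a gap or a Lifshitz tail. Our main result is the following.

**Theorem 2 (extended phase).** *For each $d\ge3$ there are constants $\theta_0,c,C>0$ with the following property. Suppose that $x>0$ and*
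$$
\theta^2:=\frac{\sigma^2}{\min(x,x^2)}\le\theta_0^2 .
$$
*Then, for all $L$, all sites $i$ and all $y,t>0$,*
$$
\mathbb P_x\big(|\ln (N\psi_i^2)|>y\big)\le Ce^{-cy^2/\theta^2},\tag{1}
$$
$$
\big\langle\#\{n:\lambda_n\le x+t\}\big\rangle\le1+CNt^{d/2}.\tag{2}
$$
*Consequently $\mathcal N(t)\asymp t^{d/2}$ as $t\to0$.*

**Theorem 3 (localized phase).** *For each $d\ge1$ there is $c_d>0$ with the following property. Suppose that, for some $\mu\in(0,1]$,*
$$
\frac{x_++\sigma}{\sigma^2}\;\mathbb P(V_i<x+\mu)<c_d\,\mu^{4d+1},\tag{3}
$$
*where $x_+=\max(x,0)$. Then there are $c,C>0$, independent of $L$ and $r$, such that*
$$
\Big\langle\sum_{|i-j|\ge r}\psi_i^2\psi_j^2\Big\rangle\le Ce^{-cr},\qquad\text{and}\qquad\lim_{t\to0}\frac{\mathcal N(t)}{t}=p .\tag{4}
$$
*Here $|i-j|$ is the graph distance.*

For every $\sigma$, Theorem 3 covers all sufficiently negative $x$ and Theorem 2 covers all sufficiently large $x$. So in $d\ge3$ the quantity $\lim_{t\to0}\mathcal N(t)/(pt)$ is an order parameter. It equals one in the first regime, as in the contact theorem for classical fluids [6], and zero in the second.

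The theorems also locate the transition. At strong disorder, (3) holds for $x\le c\sigma^2$ and Theorem 2 applies for $x\ge C\sigma^2$. The transition therefore occurs at $x\asymp\sigma^2$, although the unconditioned model is then localized at all energies [7]. As $\sigma\to0$, every fixed $x<0$ eventually falls under Theorem 3 and every fixed $x>0$ under Theorem 2.

The extended phase is close to a clean lattice. By (1) and a union bound, with probability tending to one, $N\psi_i^2=e^{O(\theta\sqrt{\ln L})}$ at all sites simultaneously. By min-max and Eq. (S3) below, every spacing $\lambda_n-\lambda_1$ is then within a factor $L^{o(1)}$ of its value for $-\Delta$.

Let us sketch the mechanism. A sample becomes stable by raising its potential, and only the potential weighted by $\psi^2$ helps to first order. Suppose that $\psi^2$ differs by a relative amount $\delta$ between two adjacent blocks of side $r$. One can then lower $V$ in the lighter block, raise it by less in the heavier block, and keep $\lambda_1>x$. If $\psi$ does not oscillate much in the blocks, this multiplies the Gaussian weight by about $\exp(c\delta^2r^{d-2}/\theta^2)$. Since the constraint is convex, a typical conditioned sample cannot be improved much within any fixed low-dimensional space of moves. Hence $\delta\lesssim\theta r^{1-d/2}$, which is summable over scales when $d\ge3$. The difficulty is to remove the assumption on oscillations. We do this by a deterministic induction over scales, in which rough regions are charged to moves on smaller blocks.

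The closest earlier results concern the supersymmetric $H^{2|2}$ model. Its ordered phase in $d\ge3$ was established by Disertori, Spencer and Zirnbauer [8], and its disordered phase by Disertori and Spencer [9]. It corresponds to a positive Schrödinger operator whose law carries a weight $\det^{-1/2}$ and is exactly normalizable [10]. Disertori, Rapenne, Rojas-Molina and Zeng [11] proved a transition in the integrated density of states of that operator. They obtained $\sqrt t$ up to logarithms at strong disorder, and the upper bound $O(t)$ at weak disorder in $d\ge3$. The related arboreal gas was treated by renormalization in [12].

We take from [8] the general strategy of controlling a degenerate elliptic operator scale by scale. The Ward identities used there are not available for independent potentials under plain conditioning, and convexity replaces them. Recent delocalization results for the unconditioned Anderson model [13] concern weak disorder, whereas Theorem 2 allows any $\sigma$.

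In summary, a single constraint on the eigenvalues can change the ground state from localized to extended, and the CSD at the wall records the change. We have not shown that the two regimes meet at a single critical point. Theorems 2 and 3 concern $k=0$ and the spectral edge, and they assert nothing about absolutely continuous spectrum. The corresponding questions for $k>0$, for the random graph ensembles of [4], and for Hessians weighted by the Kac–Rice determinant are not settled here. Complete proofs follow.

---

# Supplemental Information

Constants $c,C>0$ may change from line to line and never depend on $L$. In Section C they depend only on $d$. Elsewhere they may also depend on $\sigma$, $x$ and $\mu$.

## A. The conditioned measure

We use the following standard facts.

* **Concentration** [14]. If $V$ is conditioned on a convex set of positive probability and $F$ is $1$-Lipschitz, then $\mathbb E\, e^{s(F-\mathbb EF)}\le e^{s^2\sigma^2/2}$ under the conditioned law, for all real $s$.
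* **Prékopa's theorem** [15]. Marginals of log-concave functions are log-concave.
* **Harris' inequality** [16]. Under a product measure, an increasing event and a decreasing event are negatively correlated.
* **Spectral averaging** [17]. The spectral measure of $M$ at site $j$, integrated over $V_j\in\mathbb R$, is at most Lebesgue measure.

Write $K=M-x$ and $G=K^{-1}$. The set $\Omega=\{V:K>0\}$ is open, convex, increasing and invariant under lattice translations.

Let $\varphi$ be the density of $V_j$, and let $H(y)=\varphi(y)/\int_y^\infty\varphi$. The function $H$ is increasing. A Gaussian conditioned to exceed $y$ has mean $\sigma^2H(y)$, and its density is at most $H(y_+)\le(y_++\sigma)/\sigma^2$.

Let $K'$ be $K$ with site $j$ removed, and let $\xi$ be the indicator vector of the neighbors of $j$. By the Schur complement formula, the law of $V_j$ under $\mathbb P_x$, given the other potentials, is a Gaussian conditioned to exceed
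$$
y_j=x-2d+\xi^TK'^{-1}\xi\ \ge\ x-2d,\qquad\text{and}\qquad G_{jj}=\frac1{V_j-y_j}.
$$

Put $m=\langle V_j\rangle$ and $p_L=-N^{-1}\partial_x\ln Z_L$. Shifting $V$ by $x$ before differentiating gives
$$
p_L=m/\sigma^2=\langle H(y_j)\rangle\ge H(x-2d)>0 .\tag{S1}
$$

For any event $A$, Jensen's inequality applied to $e^{h\cdot V}$ gives the first bound in
$$
|\mathbb E[V|A]|^2\le2\sigma^2\ln\frac1{\mathbb P(A)},\qquad x\le m\le x_++2\sigma .\tag{S2}
$$
The lower bound on $m$ follows by testing $K$ on the constant vector. The upper bound follows from the first bound, since $Z_L\ge\mathbb P(V_j>x)^N\ge e^{-N(x_+/\sigma+2)^2/2}$.

The next lemma says that a conditioned sample can hardly be improved within a given subspace.

**Lemma 1.** *Let $\mathcal V\subset\mathbb R^\Lambda$ be a deterministic subspace of dimension $n$, with orthogonal projection $\Pi$. Put*
$$
S=\sup\Big\{p_L\sum_ih_i-\frac{|h|^2}{\sigma^2}:\ h\in\mathcal V,\ K\ge \operatorname{diag}h\Big\},\qquad T=\frac{|\Pi(V-m\mathbf 1)|^2}{\sigma^2}.
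$$
*Then $\langle e^{T/4}\rangle\le2^{n/2}$ and $\langle e^{(S+T)/12}\rangle\le2^n$.*

*Proof.* If $g$ is a standard Gaussian vector in $\mathcal V$, then $e^{T/4}=\mathbb E_g\exp\big(g\cdot(V-m\mathbf 1)/(\sqrt2\sigma)\big)$. Concentration gives $\langle e^{T/4}\rangle\le\mathbb E_ge^{|g|^2/4}=2^{n/2}$.

Let $\Phi(V)=|V|^2/2\sigma^2$. Condition on the slice $\Sigma=\Omega\cap(V+\mathcal V)$. Let $W$ minimize $\Phi$ on $\overline\Sigma$, and put $\Gamma(V)=\Phi(V)-\Phi(W)\geq 0$. We use a dilation argument that is standard for log-concave densities (cf. [18]). The map $V\mapsto(V+W)/2$ sends $\Sigma$ into itself, and $\Gamma((V+W)/2)\le\Gamma(V)/2$ by convexity. Hence $\int_\Sigma e^{-\Gamma/2}\le2^n\int_\Sigma e^{-\Gamma}$, and so $\langle e^{\Gamma/2}\rangle\le2^n$.

If $h\in\mathcal V$ and $K\ge\operatorname{diag}h$, then $V-h\in\overline\Sigma$. Therefore
$$
\Gamma\ge\Phi(V)-\Phi(V-h)=\frac{h\cdot V-|h|^2/2}{\sigma^2}\ge p_L\sum_ih_i-\frac{|h|^2}{\sigma^2}-\frac T2 .
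$$
Thus $S+T\le\Gamma+3T/2$, and Cauchy–Schwarz finishes the proof. ∎

## B. Proof of Theorem 1

**Bounded density.** Let $A_k$ be the event that exactly $\lfloor kN\rfloor$ eigenvalues lie below $x$. Almost surely, the number of negative eigenvalues of $K$ equals that of $K'$ plus $\mathbf 1\{V_j<y_j\}$. Given $A_k$ and the other potentials, $V_j$ is therefore a Gaussian restricted to a half-line. The supremum of its density is at most $(|v|+\sigma)/\sigma^2$ for every $v$ in that half-line. By spectral averaging, the density of $\rho_x^{(L)}(\cdot|k)$ is at most $(\mathbb E[|V_j|\,|A_k]+\sigma)/\sigma^2$.

By min-max, $A_k$ occurs if $V_i<x-4d$ at $\lfloor kN\rfloor$ given sites and $V_i>x$ elsewhere. So $\mathbb P(A_k)\ge\mathbb P(V_j>|x|+4d)^N$. Jensen's inequality applied to $e^{|V|^2/4\sigma^2}$ now gives $\mathbb E[V_j^2|A_k]\le C_d(1+|x|+\sigma)^2$. This proves (a), and also shows that these measures are tight.

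**Existence of the limits.** Cut $\Lambda$ into cubes $Q$ of dyadic side $\ell\in[2,L/2]$. Let $M_Q$ be the principal submatrix on $Q$, and call $Q$ *good* if $M_Q>x$. Write the probability of this event as $e^{-f_\ell\ell^d}$, so that $0\le f_\ell\le C$.

Let $\partial Q$ be the inner boundary of $Q$. Then $M\ge\bigoplus_Q(M_Q-d\,\mathbf 1_{\partial Q})$. Shift the Gaussian by $h=d\,\mathbf 1_{\partial Q}$, for which $|h|^2\le C\ell^{d-1}$. Jensen's inequality and (S2) give
$$
\mathbb P(M_Q-d\,\mathbf 1_{\partial Q}>x)=\mathbb E\big[\mathbf 1_{\{Q\text{ good}\}}e^{-h\cdot V/\sigma^2-|h|^2/2\sigma^2}\big]\ge e^{-f_\ell\ell^d-C\ell^{d-1/2}} .
$$
Impose this event on all but $\lceil kN/\ell^d\rceil$ cubes. In the remaining cubes, require $V_i<x-4d$ at $\lfloor kN\rfloor$ sites and $V_i>x+d$ at the others. These conditions force $A_k$, so
$$
\mathbb P(A_k)\ge\exp\big[-N(f_\ell+C\ell^{-1/2}+Ck)-C\ell^d\big].
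$$
Also $Z_L\le e^{-Nf_\ell}$, because all cubes are good on $\Omega$. Taking $k=0$, then $L\to\infty$, then $\ell\to\infty$ shows that $f(x)$ exists.

The function $-N^{-1}\ln Z_L$ is convex in $x$ by Prékopa's theorem. After subtracting $x^2/2\sigma^2$ it is concave, being a negative multiple of the logarithm of a Laplace transform. Hence $f$ is differentiable and $p_L\to p$. By (S1), $p>0$.

Now let $\chi$ be $1$-Lipschitz with $|\chi|\le1$, and put $F=N^{-1}\sum_Q\operatorname{tr}\chi(M_Q)$. By the Hoffman–Wielandt inequality, $F$ is $N^{-1/2}$-Lipschitz in $V$ and lies within $C\ell^{-1/2}$ of $N^{-1}\operatorname{tr}\chi(M)$. Let $F_\ell$ be the mean of $\ell^{-d}\operatorname{tr}\chi(M_Q)$ given that $Q$ is good.

Cubes of the same checkerboard color are not coupled. So on $A_k$, almost surely, at most $2kN$ cubes fail to be good. For each possible exceptional set of cubes, the event that all other cubes are good is convex. Its probability is at most $e^{-Nf_\ell(1-2k\ell^d)}$, and on it the mean of $F$ is within $4k\ell^d$ of $F_\ell$. Concentration and a union bound over exceptional sets give
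$$
\mathbb P\big(|F-F_\ell|>\delta+4k\ell^d\,\big|A_k\big)\le2\exp\Big[-N\Big(\frac{\delta^2}{2\sigma^2}-C\ell^{-1/2}-o_k(1)\Big)+C\ell^d\Big],
$$
where $o_k(1)\to0$ as $k\to0$ at fixed $\ell$, uniformly in $L$. Take $\delta$ to be a large multiple of $\ell^{-1/4}$. For all sufficiently small $k\ge0$ we obtain
$$
\limsup_{L\to\infty}\Big|\int\chi\,d\rho_x^{(L)}(\cdot|k)-F_\ell\Big|\le C\ell^{-1/4}.
$$
Since $\ell$ is arbitrary, (b) follows.

**Lower bound at the wall.** Let $\ell$ be a large integer, and let $Q'\subset Q$ be concentric cubes of sides $\ell$ and $3\ell$. Choose $C/\ell$-Lipschitz functions with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=1$ on $Q'$ and $\chi_1=0$ at distance at least $\ell/2$ from $Q'$. The discrete IMS localization identity reads
$$
\sum_{a=1,2}(\chi_ag)^TK(\chi_ag)=g^TKg+\sum_{\{i,j\}:\,i\sim j}g_ig_j\sum_{a=1,2}(\chi_a(i)-\chi_a(j))^2 .
$$
Let $\lambda_Q$ be the lowest eigenvalue of $M_Q-x$. On $\Omega$, the identity gives $K\ge\lambda_Q\mathbf 1_{Q'}-C_1\ell^{-2}\mathbf 1_Q$.

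Put $s=C_2\ell^{-\min(2,d)}$ with $C_2\ge2\cdot3^dC_1$, and let $h=s\mathbf 1_{Q'}-C_1\ell^{-2}\mathbf 1_Q$. Then $\sum h_i\ge s\ell^d/2$ and $|h|^2\le s^2(3\ell)^d$. Apply Lemma 1 to the span of $h$. If $\lambda_Q\ge s$, then $K\ge\operatorname{diag}h$, and for large $\ell$ this implies $S\ge p_Ls\ell^d/4\ge p_LC_2/4$. By (S1), a large choice of $C_2$ therefore gives $\mathbb P_x(\lambda_Q\ge s)\le1/2$.

The torus contains $\lfloor L/4\ell\rfloor^d$ mutually non-adjacent translates of $Q$. Min-max gives $\mathcal N(s)\ge\frac12(4\ell)^{-d}$, which is the lower bound in (c). The bound $\mathcal N(t)\le Ct$ follows from (a). ∎

## C. Proof of Theorem 2

Here $d\ge3$ and $\theta$ is small. By (S1) and (S2), $p_L\min(1,m)\ge\theta^{-2}$. For $R\subset\Lambda$, put
$$
\mathcal E_R(g)=\sum_{\{i,j\}\subset R,\ i\sim j}\psi_i\psi_j(g_i-g_j)^2 .
$$
The eigenvalue equation gives the ground state representation
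$$
(\psi g)^T(M-\lambda_1)(\psi g)=\mathcal E_\Lambda(g).\tag{S3}
$$

Fix a power of two $b\ge1024\,d$, and identify $\Lambda$ with $\{0,\dots,L-1\}^d$. A *cube of level $n$* is a $b$-adic cube of side $b^n\le L/2$. A *domino of level $n$* is a union $R=B\cup B'$ of two such cubes that share a face, without wrapping around the torus. Its *children* are the dominoes of level $n-1$ contained in it. There are at most $2db^d$ children, and they split into $2d$ families of disjoint dominoes.

Call $h\in\operatorname{span}(\mathbf 1_B,\mathbf 1_{B'})$ *admissible* if $\sum_ih_i\psi_i^2g_i^2\le\mathcal E_R(g)$ for all $g$. Let $T_R$ be the variable $T$ of Lemma 1 for this span, and define the *gain*
$$
q_R=T_R+\sup_{h\text{ admissible}}\Big(p_L\sum_ih_i-\frac{|h|^2}{\sigma^2}\Big)\ge0 .
$$
By (S3) and $\lambda_1>x$, a sum $h$ of admissible vectors on disjoint dominoes satisfies $K\ge\operatorname{diag}h$. So for any $j$ fixed disjoint dominoes, of arbitrary levels, Lemma 1 gives
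$$
\big\langle e^{(q_{R_1}+\dots+q_{R_j})/12}\big\rangle\le4^j .\tag{S4}
$$

### 1. Two blocks

Define
$$
\alpha_B=\tfrac12\ln\Big(|B|^{-1}\sum_{i\in B}\psi_i^2\Big),\qquad w_R=\max_R\ln\psi-\min_R\ln\psi .
$$

**Lemma 2.** *There is $C_0=C_0(d)$ such that every domino of level $n$ satisfies*
$$
(\alpha_B-\alpha_{B'})^2\le C_0\,\theta^2e^{8w_R}\,b^{-n(d-2)}q_R .
$$
*For $n=0$ the factor $e^{8w_R}$ can be omitted.*

*Proof.* Let $r=b^n$ and $w=w_R$. We may assume $D=\alpha_{B'}-\alpha_B>0$. Rescale $\psi$ so that $\psi^2$ has average $1$ on $B'$. Its average on $B$ is then $a=e^{-2D}$. Since $D\le w$, we have $\delta:=1-a\ge2De^{-2w}$.

Take $h=s(\mathbf 1_B-\frac{1+a}2\mathbf 1_{B'})$ with $s>0$. Given $g$, let $\bar g=r^{-d}\sum_{B'}\psi^2g$. Then
$$
\sum_{B'}\psi^2g^2\ge r^d\bar g^2,\qquad g_i^2\le\frac{1+a}{2a}\,\bar g^2+\frac2\delta(g_i-\bar g)^2 .
$$
Use the second inequality on $B$. The terms in $\bar g^2$ cancel, and we get
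$$
\sum_ih_i\psi_i^2g_i^2\le\frac{2s}\delta\sum_{i\in B}\psi_i^2(g_i-\bar g)^2\le\frac{2s}{\delta r^d}\sum_{i\in B,\,j\in B'}\psi_i^2\psi_j^2(g_i-g_j)^2\le\frac{Cs\,r^2e^{4w}}{\delta}\,\mathcal E_R(g).
$$
The last step uses the unweighted Poincaré inequality on $R$ and the bound $\max_R\psi^4/\min_R\psi^2\le e^{4w}$.

So $h$ is admissible for $s=c\,\delta\min(1,m)r^{-2}e^{-4w}$, where we take $c\le1/8$. We have $\sum h_i=sr^d\delta/2$ and $|h|^2\le2s^2r^d\le m\,sr^d\delta/4$. Hence
$$
q_R\ge p_L\,sr^d\delta/4\ge c\,\theta^{-2}D^2r^{d-2}e^{-8w}.
$$

For $n=0$, write $R=\{i,j\}$ and $\gamma=\psi_j/\psi_i=e^D$. The bound just proved suffices if $\gamma\le4d$, so assume $\gamma>4d$.

If $\gamma\le m/4$, take $h_i=\gamma-1$ and $h_j=\gamma^{-1}-1$. This is admissible, because $\mathcal E_R(g)-\sum h\psi^2g^2=(\psi_ig_i-\psi_jg_j)^2$. It gives
$$
q_R\ge(\gamma-1)^2\Big(\frac{p_L}\gamma-\frac2{\sigma^2}\Big)\ge\frac{p_L(\gamma-1)^2}{2\gamma}\ge\frac{p_LD^2}2 .
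$$

If $\gamma>m/4$, the eigenvalue equation at $i$ and (S2) give
$$
\gamma\le2d+V_i-x\le2d+2\sigma+|V_i-m|.
$$
Here $2d<\gamma/2$, and $2\sigma\le2\theta m<\gamma/4$ for $\theta\le1/32$. So $|V_i-m|\ge\gamma/4$, and $q_R\ge T_R\ge\gamma^2/16\sigma^2\ge p_L\gamma/64\ge p_LD^2/64$. ∎

### 2. Gains on all smaller scales

Fix $\kappa$ by $e^{\kappa/12}=16\,e\,d\,b^d$. At level $0$ put $u_R=q_R$. At higher levels put
$$
u_R=\max\Big\{q_R,\ \max_{\mathcal F}\sum_{R'\in\mathcal F}(u_{R'}-\kappa)\Big\},
$$
where $\mathcal F$ runs over families of disjoint children of $R$. The *budget* of $R$ is $U_R=u_R+\kappa\ge1$. For the children $R'$ of $R$, the definition gives
$$
U_{R'}\le U_R+\kappa\le2U_R,\qquad\sum_{R'}U_{R'}\le2d\,(U_R+2b^d\kappa).\tag{S5}
$$

Unfolding the recursion, $u_R$ is the maximum of $\sum_{\text{leaves}}q-\kappa(j-1)$ over trees of descendants rooted at $R$ in which siblings are disjoint. Here $j$ is the number of vertices of the tree. The leaves of such a tree are disjoint, and there are at most $(2edb^d)^j$ trees with $j$ vertices. By (S4),
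$$
\langle e^{U_R/12}\rangle\le e^{\kappa/6}\sum_{j\ge1}\big(8edb^de^{-\kappa/12}\big)^j\le C .\tag{S6}
$$

### 3. A deterministic induction

Lemma 2 controls the nonlinear averages $\alpha_B$ where $\psi$ oscillates little. Elsewhere we need linear averages, which contract from one scale to the next. The following definition interpolates between the two.

Let $\epsilon_n=(n+1)^{-3}$. For a cube $B$ of level $n\ge1$, a bar denotes the mean over its $b^d$ subcubes of level $n-1$. Define
$$
\tau_{\{i\}}=\ln\psi_i,\qquad\tau_B=\min\{\alpha_B,\ \bar\tau_B+\theta\epsilon_n\}.
$$
Put $e_B=\alpha_B-\tau_B\ge0$ and $J_B=\alpha_B-\bar\alpha_B$. Jensen's inequality gives $J_B\ge0$. Therefore
$$
0\le\tau_B-\bar\tau_B\le\theta\epsilon_n,\qquad e_B=(J_B+\bar e_B-\theta\epsilon_n)_+ .\tag{S7}
$$

**Lemma 3.** *Let $A=\max(2,\sqrt{C_0})$. If $\theta\le\theta_0(d)$, then for every $V\in\Omega$ and every domino $R=B\cup B'$ of level $n$,*
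$$
|\tau_B-\tau_{B'}|\le A\theta\epsilon_n\sqrt{U_R},\qquad e_B+e_{B'}\le\theta^{3/2}\epsilon_nU_R^2 .\tag{S8}
$$

*Proof.* At level $0$ we have $e_B=0$, and the claim is Lemma 2. Let $n\ge1$, and assume (S8) at all lower levels. Note that $\epsilon_{n-1}\le8\epsilon_n$ and $e^{n/2}b^{-n}\le\epsilon_n^2$.

*Oscillation.* Let $B_l(i)$ be the cube of level $l$ containing $i$. For $l<n$, (S7) and the induction hypothesis give
$$
|\tau_{B_{l+1}(i)}-\tau_{B_l(i)}|\le C\theta\epsilon_l\sum_{R''}\sqrt{U_{R''}},\tag{S9}
$$
where $R''$ runs over the boundedly many dominoes of level $l$ inside $B_{l+1}(i)$. For $i\in R$ these are descendants of $R$, so $U_{R''}\le U_R+\kappa n$. Any two cubes of level $n-1$ in $R$ are joined by a bounded chain of children. Since $\sum\epsilon_l<\infty$, it follows that
$$
w_R\le C\theta\sqrt{U_R+n}.\tag{S10}
$$

*The nonlinear correction.* We claim that
$$
J_B+J_{B'}\le C\theta^2\epsilon_nU_R^2 .\tag{S11}
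$$
Suppose first that $w_R\le n/16$. Let $\omega$ be the oscillation of $\alpha$ among the subcubes of level $n-1$ in $R$. Lemma 2, applied to the children, gives $\omega^2\le C\theta^2e^{n/2}b^{-n}U_R$. Hoeffding's lemma gives $J_B,J_{B'}\le\omega^2/4$, and (S11) follows.

Suppose next that $w_R>n/16$. For small $\theta$, (S10) then implies $w_R\le C\theta\sqrt{U_R}$. Hence
$$
J_B,J_{B'}\le w_R\le(16/n)^3w_R^4\le C\theta^4\epsilon_nU_R^2,
$$
and (S11) holds again.

*Small budget: $U_R<2b^d\kappa$.* By (S5), (S11) and the induction hypothesis, $J_B+\bar e_B\le C\theta^{3/2}\epsilon_n$, and likewise for $B'$. For small $\theta$, (S7) gives $e_B=e_{B'}=0$. So $\tau=\alpha$ on both cubes. Also $w_R\le n/16$ by (S10). Lemma 2 now yields
$$
(\tau_B-\tau_{B'})^2\le C_0\theta^2e^{n/2}b^{-n}U_R\le A^2\theta^2\epsilon_n^2U_R .
$$

*Large budget: $U_R\ge2b^d\kappa$.* Now (S5) gives $\sum_{R'}U_{R'}\le4dU_R$. Join each subcube of $B$ to its translate in $B'$ by a straight chain of $b$ children. Each child lies on at most $b$ of these $b^d$ chains. By Cauchy–Schwarz,
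$$
(\bar\tau_B-\bar\tau_{B'})^2\le b^{2-d}\sum_{R'}A^2\theta^2\epsilon_{n-1}^2U_{R'}\le256\,d\,b^{2-d}A^2\theta^2\epsilon_n^2U_R\le\tfrac14A^2\theta^2\epsilon_n^2U_R .
$$
The last step uses $d\ge3$. By (S7), passing from $\bar\tau$ to $\tau$ changes the difference by at most $\theta\epsilon_n\le\frac12A\theta\epsilon_n\sqrt{U_R}$. This proves the first bound in (S8).

Every subcube lies in some child, so
$$
\bar e_B+\bar e_{B'}\le b^{-d}\sum_{R'}\theta^{3/2}\epsilon_{n-1}U_{R'}^2\le64\,d\,b^{-d}\theta^{3/2}\epsilon_nU_R^2\le\tfrac12\theta^{3/2}\epsilon_nU_R^2 .
$$
Together with (S7) and (S11), this proves the second bound for small $\theta$. All smallness conditions used above depend only on $d$. ∎

### 4. Flatness of the ground state

By Lemma 3, (S9) holds at all levels. At the top level, $\Lambda$ consists of at most $b^d$ cubes, connected by dominoes. So for any sites $i,j$ there are deterministic weights $c_R\ge0$, summing to one, such that
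$$
|\ln(\psi_j/\psi_i)|\le C\theta\sum_Rc_R\sqrt{U_R}.
$$
Jensen's inequality and (S6) give $\langle\exp(c\,\theta^{-2}\ln^2(\psi_j/\psi_i))\rangle\le C$. Hence
$$
\big\langle(\psi_j/\psi_i)^{2s}\big\rangle\le Ce^{C\theta^2s^2}\qquad\text{for all }s\in\mathbb R.\tag{S12}
$$

Now $(N\psi_i^2)^{-1}$ is the average of $\psi_j^2/\psi_i^2$ over $j$. By Jensen's inequality, the bound (S12) also holds for $\langle(N\psi_i^2)^{-s}\rangle$ when $|s|\ge1$. Markov's inequality with $s=\pm y/(2C\theta^2)$ proves (1) for $y\ge2C\theta^2$. For smaller $y$, (1) holds after enlarging its prefactor.

### 5. Counting eigenvalues

On a lattice cube $Q$ of side $r$, the Sobolev–Poincaré inequality in normalized norms reads
$$
\|g-g_Q\|_{2d/(d-1)}\le Cr\,\|\nabla g\|_{2d/(d+1)},
$$
where $g_Q$ is the mean of $g$ on $Q$. Applying Hölder's inequality on both sides gives
$$
\sum_Q\psi^2(g-g_Q)^2\le C_3r^2X_Q\,\mathcal E_Q(g),\qquad X_Q^d=|Q|^{-2}\sum_{i,j\in Q}(\psi_i/\psi_j)^{2d}.
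$$
By (S12), $\langle X_Q^d\rangle\le C$.

Starting from $\Lambda$, split a cube of side $r\ge2$ into $2^d$ equal cubes whenever $C_3r^2X_Qt\ge1$. Suppose that $g\neq0$ satisfies $\sum_Q\psi^2g=0$ on each final cube $Q$. Then $\mathcal E_\Lambda(g)>t\sum\psi^2g^2$. By (S3) and min-max, the number of eigenvalues up to $\lambda_1+t$ is at most the number of final cubes. By Markov's inequality, the mean of that number is at most
$$
1+2^d\sum_{r\text{ dyadic}}\frac N{r^d}\min\{1,C(r^2t)^d\}\le1+CNt^{d/2}.
$$
Since $\lambda_1>x$, this proves (2). The matching lower bound on $\mathcal N$ is Theorem 1(c). ∎

## D. Proof of Theorem 3

### 1. Decay of the Green function

We adapt the fractional moment method [7] to the conditioned law. Write $G^D$ for the inverse of $K$ with the sites of $D$ removed. On $\Omega$, the Perron–Frobenius theorem ensures that the walk expansion converges. Thus $G^D_{ij}$ is the sum, over walks from $i$ to $j$ avoiding $D$, of the product of $(2d+V_l-x)^{-1}$ over all visits. In particular $0\le G^D_{ij}\le G_{ij}$.

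Call a site $l$ *low* if $V_l<x+\mu$, and let $P_\mu$ be the unconditioned probability of this event. Consider a walk from $l_0=i$ to $j\ne i$. Cut it at its last visit to $l_0$. Follow it until it first meets a low site or $j$, and call that site $l_1$. Cut at the last visit to $l_1$, and continue until $l_n=j$. This gives
$$
G_{ij}\le\sum_{n\ge1}\ \sum_{l_1,\dots,l_{n-1}}\mathbf 1\{l_1,\dots,l_{n-1}\text{ low}\}\prod_{a=0}^nG^{D_a}_{l_al_a}\prod_{a=1}^n\gamma(l_{a-1},l_a).
$$
Here $l_0,\dots,l_n$ are distinct, $D_a=\{l_0,\dots,l_{a-1}\}$, and
$$
\gamma(l,l')=\sum_{s\ge|l-l'|}(2d)^s(2d+\mu)^{1-s}\le C_d\,\mu^{-1}\Big(1+\frac\mu{2d}\Big)^{-|l-l'|}.
$$

Let $\omega_l=(|V_l|+\sigma)/\sigma^2$ and $\bar\omega=(m+\sigma)/\sigma^2$. We need three estimates.

First, given the other potentials, $1/G_{ll}$ has density at most $((y_l)_++\sigma)/\sigma^2\le\omega_l$. So the conditional mean of $(G_{ll}/\omega_l)^{1/2}$ is at most $2$. The quantities $G^{D_a}_{l_al_a}/\omega_{l_a}$ do not depend on the potentials in $D_a$. Integrating successively over $V_{l_0},V_{l_1},\dots$ gives
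$$
\Big\langle\prod_{a=0}^n\big(G^{D_a}_{l_al_a}/\omega_{l_a}\big)^{1/2}\Big\rangle\le2^{n+1}.
$$

Second, $\omega_l\le2\bar\omega\,e^{(V_l-m)^2/4\sigma^2}$. Lemma 1 therefore gives $\langle\prod_a\omega_{l_a}\rangle\le(3\bar\omega)^{n+1}$.

Third, Harris' inequality gives $\mathbb P_x(l_1,\dots,l_{n-1}\text{ low})\le P_\mu^{n-1}$.

Subadditivity of the fourth root and Hölder's inequality with exponents $(2,4,4)$ now yield
$$
\langle G_{ij}^{1/4}\rangle\le\sum_{n\ge1}(12\bar\omega)^{(n+1)/4}P_\mu^{(n-1)/4}\sum_{l_1,\dots,l_{n-1}}\ \prod_{a=1}^n\gamma(l_{a-1},l_a)^{1/4}.
$$
With $\zeta=\frac18\ln(1+\frac{\mu}{2d})$, we have $\sum_{l'}\gamma(l,l')^{1/4}e^{\zeta|l-l'|}\le C_d\mu^{-d-1/4}$. By (S2), $\bar\omega\le3(x_++\sigma)/\sigma^2$. If $c_d$ in (3) is small, the series is geometric, and
$$
\langle G_{ij}^{1/4}\rangle\le Ce^{-\zeta|i-j|}.\tag{S13}
$$
The case $i=j$ follows from the first two estimates with $n=0$. Since (3) is strict, (S13) holds uniformly for walls in some interval $[x,x+\delta]$.

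### 2. Localization of the ground state

Fix $j$ and put $\eta=K'^{-1}\xi$, as a vector on $\Lambda\setminus\{j\}$. It does not depend on $V_j$, and $0\le\eta_i\le\sum_{l\sim j}G_{il}$. Hence $\langle\eta_i^{1/4}\rangle\le Ce^{-\zeta|i-j|}$.

As a function of $V_j$, the eigenvalue $\lambda_1$ is increasing with derivative $\psi_j^2$. It equals $x'$ exactly when $K'>0$ and $V_j=y_j$, both computed for the wall $x'$. At that point $\psi_i/\psi_j=\eta_i$. Changing variables from $V_j$ to $x'$ gives, for every nonnegative $F$,
$$
\big\langle\psi_j^2F(\psi/\psi_j)\big\rangle=\int_x^\infty\frac{Z_L(x')}{Z_L(x)}\,\big\langle H(y_j)F(\eta)\big\rangle_{x'}\,dx',
$$
where the subscript marks the position of the wall.

For $r\ge1$ take
$$
F(\eta)=\min\Big\{1,\sum_{i:|i-j|\ge r}\eta_i^2\Big\}\le\sum_{i:|i-j|\ge r}\eta_i^{1/8}.
$$
Then $F(\psi/\psi_j)\ge\sum_{i:|i-j|\ge r}\psi_i^2$. Since $H(y_j)\le\omega_j$ is bounded in $L^2$, Cauchy–Schwarz bounds the bracket in the integral by $Ce^{-cr}$ for $x'\le x+\delta$. By (S1), $Z_L(x')/Z_L(x)\le e^{-cN(x'-x)}$.

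After summing over $j$, the range $x'\le x+\delta$ therefore contributes at most $Ce^{-cr}$. The remaining range contributes at most $\mathbb P_x(\lambda_1>x+\delta)\le e^{-c\delta N}$. Only $r\le N$ matters, so the first claim in (4) follows.

### 3. The density at the wall

For $t>0$, the Schur complement formula gives
$$
(K+t)^{-1}_{jj}=\frac1{z+\Xi(t)},\qquad z=V_j-y_j,\qquad\Xi(t)=t+t\,\eta^TK'(K'+t)^{-1}\eta .
$$
Let $Y=\eta^TK'^{-1}\eta$. Since $\Xi/t-\Xi'=t\,\eta^TK'(K'+t)^{-2}\eta\in[0,tY]$, we have
$$
t\le\Xi\le t(1+|\eta|^2),\qquad1-tY\le t\,\Xi'/\Xi\le1 .
$$
Also $Y\le\sum_{i,l}\eta_iG_{il}\eta_l$. By (S13) and Hölder's inequality, $\langle|\eta|^{1/4}\rangle$ and $\langle Y^{1/12}\rangle$ are bounded. Thus $|\eta|$ and $Y$ are tight uniformly in $L$. So is $y_j$, which lies in $[x-2d,V_j]$.

Let $\pi_j$ be the density of $z$ given the other potentials, so that $\pi_j(0^+)=H(y_j)$. Differentiating in $t$ and integrating over $z$ gives
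$$
\big\langle t\,(K+t)^{-2}_{jj}\big\rangle=\Big\langle\frac{t\,\Xi'}{\Xi}\int_0^\infty\frac{\pi_j(s\,\Xi)}{(1+s)^2}\,ds\Big\rangle .
$$
The quantity inside the right bracket is at most $\omega_j$, so it is uniformly integrable. As $t\to0$ it tends to $H(y_j)$, uniformly on sets where $|\eta|$, $Y$ and $y_j$ are bounded. By (S1), the left side tends to $p_L$, uniformly in $L$. Theorem 1(b) then gives
$$
\lim_{t\to0}\int_0^\infty\frac{t\,d\mathcal N(\lambda)}{(\lambda+t)^2}=p .
$$

By Theorem 1(a), the rescaled densities $\lambda\mapsto\mathcal N'(t\lambda)$ are uniformly bounded. Any weak-$*$ limit $g$ as $t\to0$ satisfies $\int_0^\infty s\,g(\lambda)(\lambda+s)^{-2}d\lambda=p$ for all $s>0$. Uniqueness of the Stieltjes transform forces $g\equiv p$. Hence $\mathcal N(t)/t\to p$. ∎
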